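# The Price of Dual Adaptivity: Tight Bounds for Meta-Algorithms That Observe Only the Losses of Their Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner is dual adaptive if it has small regret on every interval without being told whether the losses there are convex, exp-concave or strongly convex. UMA and its successors achieve this with a meta-algorithm that reads the gradient at its own decision, whereas classical meta-algorithms read only the losses of the experts. We prove that this difference is essential and determine its cost. Expert losses suffice for either kind of adaptivity alone. For both together, with $N$ experts and $O(\sqrt{T\log N})$ regret on convex losses, the optimal adaptive regret on exp-concave losses is $\Theta(T^{1/4}\log^{3/4}N)$. A polynomial barrier persists against fixed comparators, even when every expert meets universal regret bounds. We also characterize, up to one logarithmic factor, all guarantees that can hold simultaneously across moduli of exp-concavity. Finally, if the meta-algorithm may evaluate its own decision in $Q$ rounds, the optimal rate is $\widetilde\Theta\big(\sqrt{T/(Q+\sqrt T)}\big)$. Thus the rates of UMA require such feedback in a $1/\mathrm{polylog}(T)$ fraction of the rounds, and one function value per round is enough.

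## 1 Introduction

In online convex optimization (OCO), a learner picks $\mathbf w_t$ from a convex set $\Omega$ in each of $T$ rounds and pays $f_t(\mathbf w_t)$ for a convex loss $f_t$. Its regret on an interval $I\subseteq[T]$ is
$$
\mathrm{Regret}(I)=\sum_{t\in I}f_t(\mathbf w_t)-\min_{\mathbf w\in\Omega}\sum_{t\in I}f_t(\mathbf w).
$$
Static regret concerns $I=[T]$, while adaptive regret concerns all intervals at once (Hazan and Seshadhri, 2007; Daniely et al., 2015). The standard way to control adaptive regret is to start experts at different times and let a meta-algorithm average their predictions.

Zhang et al. (2019) asked for *dual adaptivity*: small regret on every interval, for an unknown type of loss. On intervals of length $\tau$, their algorithm UMA has regret $O(\sqrt{\tau\log T})$ for convex losses and polylogarithmic regret for exp-concave or strongly convex losses. They identified the meta-algorithm as the obstacle, since each earlier one suited only one type of loss. Their solution scores the experts by surrogate losses built from $\nabla f_t(\mathbf w_t)$. The later framework of Zhang et al. (2025) accepts black-box experts, but its meta-algorithm still reads this gradient in every round.

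Could a better rule for weighting the experts by their actual losses have done the job? We show that it could not, and we find the best that such a rule can do. The table gives the regret against two experts on $1$-exp-concave losses. When the type is unknown, the same method must also have regret about $\sqrt T$ on convex losses.

| Type of loss | Intervals | Feedback at own decision | Regret |
|---|---|---|---|
| unknown | $[T]$ only | none | $O(1)$ (Section 2.1) |
| known | all | none | $O(\log T)$ (Section 2.2) |
| unknown | all | none | $\Theta(T^{1/4})$ (Theorems 1 and 5) |
| unknown | all | in $Q$ rounds | $\widetilde\Theta\big(\sqrt{T/(Q+\sqrt T)}\big)$ (Theorems 1, 3 and 4) |

The lower bound uses one-dimensional quadratics and an oblivious adversary, and it covers randomized methods. Theorem 2 extends it to the adaptive regret of the whole reduction.

We also settle the case of an unknown modulus $\alpha$. Up to a logarithmic factor, expert losses suffice to guarantee regret $\rho(\alpha)$ for all $\alpha$ simultaneously if and only if
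$$
\alpha\rho(\alpha)\ge1\quad\text{and}\quad \alpha\,\rho(\alpha)^2\,\rho\big(1/\rho(\alpha)\big)\ge T\qquad\text{whenever }\rho(\alpha)<\sqrt T. \tag{1}
$$

## 2 Related work

We discuss earlier results according to what the meta-algorithm observes.

### 2.1 Static regret

MetaGrad (van Erven and Koolen, 2016), Maler (Wang et al., 2019) and the strategy of Zhang et al. (2022) obtain universality from linearized losses. For static regret, linearization is not needed at the meta level. For losses of range at most $1$, Cesa-Bianchi et al. (2007, Theorem 5) bound the regret of a self-tuned exponential weights method by
$$4\sqrt{V\ln N}+2\ln N+\tfrac12,$$
where $V$ is the cumulative variance of the expert losses under the learner's weights. AdaHedge has a similar bound (de Rooij et al., 2014). Averaging predictions under $\alpha$-exp-concave losses saves $\alpha V/4$ (Lemma 1), so these methods have regret $O(\alpha^{-1}\ln N)$ without knowing $\alpha$. Such negative variance terms are studied by van der Hoeven et al. (2022).

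Freund (2016) asked whether the variance bound extends to quantiles of the experts. Marinov and Zimmert (2021) answered negatively, while Freund et al. (2026) obtained a positive result with the variance taken under a different distribution. Those results concern large sets of experts on one interval. Our separation already holds for two experts.

### 2.2 Adaptive regret

When $\alpha$ is known, Fixed Share has regret $O(\alpha^{-1}\ln(NT))$ on every interval using expert losses alone (Herbster and Warmuth, 1998; Adamskiy et al., 2016). It underlies the method of Hazan and Seshadhri (2007). For convex losses, Jun et al. (2017) attain $O(\sqrt{\tau\ln(NT)})$.

Two impossibility results are closest to ours. Daniely et al. (2015) rule out strong adaptivity under bandit feedback by altering the losses on a stretch that the learner does not explore. We borrow this device. Chen et al. (2021) show that bounds in terms of the comparator's squared losses cannot hold on every interval. Neither result concerns unknown curvature. To our knowledge, no polynomial lower bound was known for dual adaptive meta-algorithms, and no matching trade-off.

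## 3 Main results

After fixing the model, we state the lower bounds and then two algorithms that match them.

### 3.1 Preliminaries

There are $N\ge2$ experts and $T\ge2$ rounds. An *input* is a sequence of losses $f_t$ and predictions $\mathbf w_{t,i}\in\Omega$, fixed in advance. In round $t$, a possibly randomized meta-algorithm:

1. receives the predictions, chooses a probability vector $p_t$, and submits $\mathbf w_t=\sum_ip_{t,i}\mathbf w_{t,i}$;
2. observes $\ell_{t,i}=f_t(\mathbf w_{t,i})$ for all $i$;
3. decides whether to *inspect* the round.

In our lower bounds, an inspection reveals the entire function $f_t$. In our upper bounds, it reveals only the number $f_t(\mathbf w_t)$.

**Assumption 1.** Each $f_t$ is convex, and $|f_t(\mathbf x)-f_t(\mathbf y)|\le1$ for all $\mathbf x,\mathbf y\in\Omega$.

After rescaling, this follows from the usual bounds on the gradients and the diameter.

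**Definition 1.** A meta-algorithm has *budget* $Q$ if its expected number of inspections is at most $Q$ on every input. It is *loss-only* if it never inspects.

A function $f$ is $\alpha$-exp-concave, for $\alpha>0$, if $e^{-\alpha f}$ is concave. We call an interval *$\alpha$-curved* if all its losses are $\alpha$-exp-concave, and we call every interval $0$-curved. The meta-regret on $I$ is
$$
\mathrm{Reg}(I)=\sum_{t\in I}f_t(\mathbf w_t)-\min_i\sum_{t\in I}\ell_{t,i}.
$$

**Definition 2.** The *profile* of a meta-algorithm is
$$
R(\alpha)=\sup_{\text{inputs}}\ \mathbb E\max_{I\ \alpha\text{-curved}}\mathrm{Reg}(I)_+,\qquad\alpha\in[0,1],
$$
where $x_+=\max\{x,0\}$ and an empty maximum is $0$.

An $\alpha$-exp-concave function is also $\beta$-exp-concave for $\beta<\alpha$, so $R$ is non-increasing. We write
$$
r_{t,i}=\sum_jp_{t,j}\ell_{t,j}-\ell_{t,i},\qquad v_t=\sum_ip_{t,i}r_{t,i}^2,\qquad\Delta_t=\sum_jp_{t,j}\ell_{t,j}-f_t(\mathbf w_t).
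$$
Then $|r_{t,i}|\le1$, $v_t\le1$, $\sum_ip_{t,i}r_{t,i}=0$, and
$$
\mathrm{Reg}(I)=\max_i\sum_{t\in I}(r_{t,i}-\Delta_t). \tag{2}
$$
The next fact is standard and is proved in the appendix.

**Lemma 1.** We always have $\Delta_t\ge0$. If $f_t$ is $\alpha$-exp-concave with $\alpha\le1$, then $\Delta_t\ge\alpha v_t/4$.

#### 3.1.1 Technical challenge

Second-order bounds on intervals charge $r_{t,i}^2$ per round. With linearized losses, curvature refunds a multiple of that same quantity. With actual losses it refunds only a multiple of $v_t$, which is small when the weights are concentrated.

Informally, this creates a dilemma. Consider a noisy expert that trails by $\epsilon$ per round on average. It often leads by about $1/\epsilon$ over $1/\epsilon^2$ rounds. The refund covers this lead only if the expert keeps weight about $\epsilon/\alpha$. If the losses are in fact linear, that weight costs $\epsilon^2T/\alpha$ in total. A matching algorithm must therefore buy just enough variance, without knowing $\alpha$ or which expert will take the lead.

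### 3.2 Lower bounds

**Theorem 1.** Consider a meta-algorithm with budget $Q$ and profile $R$. Let $\alpha\in[0,1]$, and let $k,m\ge1$ be integers with $2^k\le N$ and $km\le T$. If
$$
\text{(i)}\ \ 8\alpha\sqrt m\le1\qquad\text{or}\qquad\text{(ii)}\ \ m\Big(kQ+\alpha R\big(\tfrac1{32\sqrt m}\big)\Big)\le2^{-12}T,
$$
then $R(\alpha)\ge k\sqrt m/64$. In particular, for $k=\lfloor\log_2N\rfloor$ and $\alpha>0$,
$$
R(\alpha)\ge\frac k{64}\left\lfloor\min\Big\{\frac Tk,\ \frac{2^{-12}T}{kQ+\alpha R(0)}\Big\}\right\rfloor^{1/2}. \tag{3}
$$

**Remark.** The hard interval has length $\tau=km$, and its losses are $(\alpha/2)$-strongly convex quadratics on $[0,1]$. The regret there is $\Omega(\sqrt{k\tau})$, which is the rate for linear losses. So for a loss-only method with $R(0)=O(\sqrt T)$, curvature does not improve on $\sqrt\tau$ for intervals of length up to order $\sqrt T$. This holds even if the method knows $\alpha$ and is unsure only whether the curvature is present.

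Large meta-regret need not imply large regret against a fixed point, particularly when the experts are good. We therefore treat that case separately.

A *reduction* is a meta-algorithm that receives one new expert in every round and may use any expert started so far. This includes every scheme of restarts, such as geometric covering intervals. An input is *valid* if, for every expert and every $n$, its regret against the best fixed point over its first $n$ rounds is:

- at most $\sqrt{n\ln T}$; and
- at most $\ln T$ if those $n$ losses are all exp-concave.

These guarantees are at least as strong, in order, as those of UMA. Define $R^*(\alpha)$ as in Definition 2, with $\mathrm{Regret}(I)$ in place of $\mathrm{Reg}(I)$ and with the supremum over valid inputs only.

**Theorem 2.** On $\Omega=[0,1]\times[-1,1]$, every reduction with budget $Q$ satisfies
$$
R^*(1)\ge\frac1{256}\left\lfloor\frac{2^{-17}T}{Q+R^*(0)+1}\right\rfloor^{1/2}.
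$$

**Remark.** The losses on the hard interval are $\frac18$-strongly convex. A reduction that derives the rates of UMA from these expert guarantees must therefore have $Q\ge T/\mathrm{polylog}(T)$.

### 3.3 A meta-algorithm with a variance bonus

We start from the tilted weights of Gaillard et al. (2014), Koolen and van Erven (2015) and MetaGrad. As in Fixed Share and UMA, we inject fresh weight over time. The new ingredient is a bonus $\theta_t(r_{t,i}^2-v_t)$ for experts whose loss is far from the average, with $\theta_t$ chosen *after* the losses are seen. Its sign is opposite to that of the usual second-order correction (see Chen et al., 2021).

> **Algorithm 1: Tilted weights with a variance bonus**
>
> **Input:** $K\ge1$ and a rule for choosing $\theta_t\in[0,K]$.
>
> Let $\mathcal S=\{2^{-j}/(8K):j=0,\dots,\lceil\log_2T\rceil\}$. Set $\pi_{1,i}^\eta=1$ for all $i\in[N]$ and $\eta\in\mathcal S$.
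>
> For $t=1,\dots,T$:
> 1. Use the weights $p_{t,i}\propto\sum_{\eta\in\mathcal S}\eta\,\pi_{t,i}^\eta$.
> 2. Observe the expert losses and choose $\theta_t$.
> 3. Set $z_{t,i}=r_{t,i}+\theta_t(r_{t,i}^2-v_t)$ and $\pi_{t+1,i}^\eta=\pi_{t,i}^\eta(1+\eta z_{t,i})+1$.

Let $L=\ln\big((T+1)N|\mathcal S|\big)$, so that $1\le L=O(\log(NT))$. We call a non-increasing function $\rho:[0,1]\to[1,\infty)$ *admissible* if it satisfies (1) for all $\alpha\in[0,1]$.

**Theorem 3.**

(a) If $R$ is the profile of a loss-only meta-algorithm, then $2^{11}(1+R)$ is admissible.

(b) Let $\rho$ be admissible. Run Algorithm 1 with $K=1$ and
$$
\theta_t=\frac1{16}\sup\Big\{\frac1{\rho(\alpha)}:\ \alpha\in[0,1],\ \rho(\alpha)<\sqrt T,\ \alpha\rho(\alpha)v_t\le1\Big\}, \tag{4}
$$
where $\sup\emptyset=0$. This deterministic loss-only method has $R(\alpha)\le129L\rho(\alpha)$ for all $\alpha\in[0,1]$. On every interval it also satisfies
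$$
\mathrm{Reg}(I)\le4\sqrt{L|I|}+16L+|I|\rho(0)/T.
$$

**Remark.** One admissible function is
$$
\rho(\alpha)=\sqrt T\ \text{ for }\alpha\le T^{-1/4},\qquad\rho(\alpha)=T^{1/4}/\sqrt\alpha\ \text{ for }\alpha>T^{-1/4}. \tag{5}
$$
It retains the $O(\sqrt{|I|L})$ rate for convex losses on all intervals. At the other extreme, (1) shows that a polylogarithmic $R(1)$ forces nearly linear regret at some modulus $1/\mathrm{polylog}(T)$. So expert losses do not suffice even for the first problem solved by Zhang et al. (2019), in which the losses are exp-concave and only the modulus is unknown.

Theorem 3 also determines how far the variance bound of Cesa-Bianchi et al. (2007) extends to intervals. Let $V_I=\sum_{t\in I}v_t$.

**Corollary 1.** Let $A\ge1$ and $B\ge A^2$. If a loss-only method guarantees $\sum_{t\in I}r_{t,i}\le A\sqrt{V_I}+B$ for all $I$ and $i$, then $A^2B=\Omega(\sqrt T)$. Conversely, if $A^2B\ge\sqrt T$, then Algorithm 1 can guarantee $\sum_{t\in I}r_{t,i}\le6A\sqrt{LV_I}+16LB$.

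With inspections, the observed gain $\Delta_t$ can pay for the bonus. We sample rounds at random, as in label-efficient prediction (Cesa-Bianchi et al., 2005).

**Theorem 4.** Let $1\le Q\le T$ and $K=\sqrt{T/Q}$. Define
$$\bar\theta_t=\min\{1/K,\ \Delta_t/(4v_t)\},$$
with $\bar\theta_t=1/K$ if $v_t=0$. Run Algorithm 1, inspecting each round independently with probability $Q/T$. Set $\theta_t=K^2\bar\theta_t$ in inspected rounds and $\theta_t=0$ otherwise. With probability at least $1-1/T$, the following hold simultaneously:
$$
\begin{aligned}
\mathrm{Reg}(I)&\le24L\sqrt{T/Q}+4\sqrt{L|I|}&&\text{for all }I,\\
\mathrm{Reg}(I)&\le24L\sqrt{T/Q}+256L/\alpha&&\text{for all }\alpha\in(0,1]\text{ and all }\alpha\text{-curved }I.
\end{aligned}
$$

**Remark.** Fix $\alpha>T^{-1/4}$, and consider methods with budget $Q$ and $R(0)=\widetilde O(\sqrt T)$, where tildes hide powers of $L$. Theorem 1, together with the better of (5) and Theorem 4, shows that the optimal value of $1+R(\alpha)$ is
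$$
\widetilde\Theta\Big(\frac1\alpha+\sqrt{\frac T{Q+\alpha\sqrt T}}\Big).
$$
For $Q=T$, we obtain a deterministic dual adaptive meta-algorithm that uses no gradients.

Theorem 2 is also tight up to logarithms when $R^*(0)=\widetilde O(\sqrt T)$. For $0\le j\le\log_2T$, let the $j$-th expert of Algorithm 1 follow the expert started in round $\max\{1,2^j\lfloor t/2^j\rfloor\}$. Every interval splits into $O(\log T)$ intervals of the form $[i2^j,(i+1)2^j-1]$ with $i\ge1$ (Daniely et al., 2015). On each piece, the regret is at most the meta-regret plus the regret of one valid expert.

### 3.4 Removing the logarithmic gap

When one modulus $\alpha$ is of interest, a different algorithm matches (3) up to a constant. Let $\Gamma$ be a target for the convex regret, and set
$$
a=\alpha/4,\qquad q=\sqrt{\Gamma/(aT)},\qquad\eta=\sqrt{2\ln(2N)/T},\qquad\mu(x)=\min\{1,\max\{q,x\}\}.
$$
Let $u:[0,\infty)\to(0,\infty)$ solve
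$$
u'=\frac a{16}\,u\,\mu(u),\qquad u(0)=\frac qN. \tag{6}
$$
The algorithm tracks each expert's largest lead over a suffix of the past, with and without the refund of Lemma 1, using the recursion of Page (1954). The function $u$ raises an expert's weight slowly while its lead is ordinary, and faster as the lead grows.

> **Algorithm 2: Weights from two running leads**
>
> Set $g_i=h_i=0$ for all $i$. For $t=1,\dots,T$:
> 1. Set $b_i=\dfrac{\tanh\eta}{\eta}\cdot\dfrac{\sinh(\eta g_i)}{\sum_j\cosh(\eta g_j)}$ and $y_i=u(h_i)-\dfrac qN$.
> 2. Use $p_{t,i}\propto b_i+y_i$, or uniform weights if all these numbers vanish.
> 3. Update $g_i\leftarrow(g_i+r_{t,i})_+$ and $h_i\leftarrow(h_i+r_{t,i}-av_t)_+$.

**Theorem 5.** Let $\alpha\in(0,1]$ and $\sqrt{2T\ln(2N)}\le\Gamma\le\alpha T/4$. Algorithm 2 is loss-only and satisfies
$$
R(0)\le2\Gamma,\qquad R(\alpha)\le32(1+\ln N)\sqrt{\frac T{\alpha\Gamma}}+\frac{64}\alpha\ln(2\Gamma+2)+1.
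$$

**Remark.** Fix $\alpha$, suppose that $\ln N\le cT$ for a small constant $c=c(\alpha)$, and take $\Gamma=\sqrt{2T\ln(2N)}$. By (3) and Theorem 5, the smallest $R(\alpha)$ among loss-only methods with $R(0)\le2\Gamma$ is $\Theta(T^{1/4}\ln^{3/4}N)$.

## 4 Analysis

We prove the theorems in order. Each new lemma is proved after the theorem that first uses it, and standard facts are left to the appendix.

### 4.1 Proof of Theorem 1

**Lemma 2.** If $S$ is a sum of $m$ independent uniform signs, then $\mathbb ES_+=\mathbb E(-S)_+\ge\sqrt m/4$.

**Construction.** Let $\Omega=[0,1]$, $\epsilon=1/(16\sqrt m)$ and $\beta=\epsilon/2$. For each $\mathbf c=(c_0,\dots,c_{k-1})\in\{0,1\}^k$, one expert predicts $c_{t\bmod k}$ in round $t$. Any remaining experts predict $0$. Draw independent uniform signs $\xi_t$, and for $\lambda\in[0,1]$ define
$$
f_t^\lambda(w)=\tfrac14\big[(\xi_t+\epsilon)w-\lambda w(1-w)\big].
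$$
The squared derivative is at most $(2+\epsilon)^2/16\le1/2$, and the second derivative is $\lambda/2$. Hence Assumption 1 holds. Also $f''\ge\lambda(f')^2$, so $f_t^\lambda$ is $\lambda$-exp-concave. The expert losses do not depend on $\lambda$.

The profile and the budget apply to each fixed input, so they also bound expectations over $\xi$.

**The reference run.** First use $\lambda=\beta$ in every round. The decision $w_t$ is independent of $\xi_t$, and the expert $\mathbf c=\mathbf 0$ has zero loss. Therefore
$$
R(\beta)\ge\frac{\epsilon-\beta}4\,\mathbb E\sum_{t=1}^Tw_t=\frac\epsilon8\,\mathbb E\sum_{t=1}^Tw_t. \tag{7}
$$

**One block.** Take $\lfloor T/(km)\rfloor\ge T/(2km)$ disjoint blocks of $km$ consecutive rounds. For a block $J$, let $S_j$ be the sum of the $m$ signs with $t\in J$ and $t\equiv j\pmod k$. Define
$$
Y=\sum_{j=0}^{k-1}(-S_j)_+,\qquad M=\sum_{t\in J}\xi_tw_t,\qquad U=\sum_{t\in J}w_t.
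$$
The best expert on $J$ has loss at most $(\epsilon km-Y)/4$. Thus, in any run with $\lambda=\alpha$ on $J$,
$$
4\,\mathrm{Reg}(J)\ge Y+M-\epsilon km-\alpha U. \tag{8}
$$
Lemma 2 gives $\mathbb EY-\epsilon km\ge\frac3{16}k\sqrt m$. Since $M$ is a sum of martingale differences, $\mathbb EM=0$ and $\mathbb EM^2\le km$. The triangle inequality then gives $\big(\mathbb E(Y+M)^2\big)^{1/2}\le2k\sqrt m$.

**Case (i).** Use $\lambda=\alpha$ throughout and bound $U\le km$. Taking expectations in (8) gives
$$4R(\alpha)\ge k\sqrt m\,\big(\tfrac3{16}-\alpha\sqrt m\big)\ge k\sqrt m/16.$$

**Case (ii).** Let $M$ and $U$ refer to the reference run, and let $F$ be the event that this run inspects a round of $J$. Change $\lambda$ to $\alpha$ on $J$ only, keeping the same signs and the same internal randomness. Outside $F$, the two runs receive identical feedback and make identical decisions. By (8) and the Cauchy–Schwarz inequality,
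$$
\begin{aligned}
4R(\alpha)&\ge\mathbb E\big[(Y+M-\epsilon km-\alpha U)\mathbf 1_{F^c}\big]\\
&\ge k\sqrt m\Big(\frac3{16}-2\sqrt{\Pr(F)}\Big)-\alpha\,\mathbb EU.
\end{aligned}
$$
Now average over the blocks. The average of $\Pr(F)$ is at most $2kmQ/T$. By (7), the average of $\mathbb EU$ is at most $256\,km^{3/2}R(\beta)/T$. Concavity of the square root yields
$$
4R(\alpha)\ge k\sqrt m\left(\frac3{16}-2\sqrt{\frac{2kmQ}T}-\frac{256\,m\alpha R(\beta)}T\right).
$$
Under (ii), each subtracted term is at most $1/16$, which proves the claim. Inequality (3) follows by using $R(\beta)\le R(0)$ and taking $m$ to be the integer part that appears there. ∎

### 4.2 Proof of Theorem 2

**Construction.** Let $\kappa=2^{-17}$ and $m=\lfloor\kappa T/(Q+R^*(0)+1)\rfloor$. We may assume $m\ge1$, so $T\ge2^{17}$. Put $\epsilon=1/(16\sqrt m)$ and $\sigma_t=(-1)^t$.

Every expert predicts $(0,0)$ during its first $m$ rounds and $(1,\sigma_t)$ in each later round $t$. With independent uniform signs $\xi_t$ and $\lambda\in\{0,1\}$, let
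$$
f_t^\lambda(x,y)=\tfrac1{16}\big[-\epsilon x+\xi_t\sigma_ty+\lambda(x^2+y^2-2\sigma_ty)\big].
$$
The squared gradient norm is at most $29/256<1/8$ and the diameter is $\sqrt5$, so Assumption 1 holds. The Hessian of $f_t^1$ is $\frac18$ times the identity, so $f_t^1$ is $1$-exp-concave. The function $f_t^0$ is linear and nonconstant, so it is not exp-concave for any positive modulus. For either value of $\lambda$, the expert losses are $0$ and $(\xi_t-\epsilon)/16$.

The reference input has $\lambda=0$ throughout. A modified input has $\lambda=1$ on one block $J$ of length $m$ and $\lambda=0$ elsewhere.

**Validity.** Let $\mathcal E$ be the event that, on every interval $I$, both $|\sum_I\xi_t|$ and $|\sum_I\xi_t\sigma_t|$ are at most $4\sqrt{|I|\ln T}$. Hoeffding's inequality and a union bound give $\Pr(\mathcal E^c)\le4T^{-6}\le T^{-2}$. We show that all the above inputs are valid on $\mathcal E$. In this check, losses are multiplied by $16$.

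Over its first $n$ rounds, an expert has loss at most $-\epsilon(n-m)_++4\sqrt{n\ln T}$. The sum of $\sigma_t$ over any interval has absolute value at most $1$, so every fixed point has loss at least $-\epsilon n-4\sqrt{n\ln T}-2$. The difference is at most
$$\epsilon\min\{n,m\}+8\sqrt{n\ln T}+2\le16\sqrt{n\ln T}.$$

If all $n$ losses are exp-concave, these rounds lie in $J$. Then $n\le m$ and the expert has zero loss. Every fixed point has loss at least
$$
n(x^2+y^2)-\epsilon nx-6\sqrt{n\ln T}\,|y|\ \ge\ -\epsilon^2n/4-9\ln T\ \ge\ -16\ln T.
$$
Both requirements of validity hold.

**Regret.** Every decision has the form $\mathbf w_t=(1-u_t)(1,\sigma_t)$ with $u_t\in[0,1]$, and
$$
16f_t^\lambda(\mathbf w_t)=(1-u_t)(\xi_t-\epsilon)-2\lambda u_t(1-u_t).
$$
In the reference run, the expected regret against $(1,0)$ on $[T]$ is $\frac\epsilon{16}\mathbb E\sum_tu_t$. The event $\mathcal E^c$ contributes at most $1$ to it. Hence
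$$
\mathbb E\sum_{t=1}^Tu_t\le256\sqrt m\,(R^*(0)+1). \tag{9}
$$

For a block $J$, define $S=\sum_J\xi_t$, $M=\sum_J\xi_tu_t$ and $U=\sum_Ju_t$ in the reference run. Let $F$ be the event that this run inspects a round of $J$. Outside $F$, the modified run makes the same decisions, and comparison with $(0,0)$ gives
$$16\,\mathrm{Regret}(J)_+\ge S_+-|M|-\epsilon m-2U.$$
Take expectations over the event $\mathcal E\setminus F$. Using Lemma 2, $\mathbb ES^2=m$ and $\mathbb EM^2\le\mathbb EU$, we obtain
$$
16R^*(1)\ge\tfrac3{16}\sqrt m-\sqrt{m\Pr(F\cup\mathcal E^c)}-\sqrt{\mathbb EU}-2\,\mathbb EU.
$$
Average over $\lfloor T/m\rfloor\ge T/(2m)$ disjoint blocks. The average of $\Pr(F\cup\mathcal E^c)$ is at most $2mQ/T+T^{-2}\le2\kappa$. By (9), the average of $\mathbb EU$ is at most $512\kappa\sqrt m$. Therefore
$$
16R^*(1)\ge\sqrt m\,\Big(\tfrac3{16}-\sqrt{2\kappa}-\sqrt{512\kappa}-1024\kappa\Big)\ge\frac{\sqrt m}{16}.\qquad∎
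$$

### 4.3 Proof of Theorem 3

**Part (a).** Let $\rho=2^{11}(1+R)$, and fix $\alpha$ with $\rho(\alpha)<\sqrt T$. Put $m=\lfloor(\rho(\alpha)/32)^2\rfloor$. Then $1\le m\le T$ and $\sqrt m>64R(\alpha)$. The conclusion of Theorem 1 fails for $k=1$, so both (i) and (ii) fail.

The failure of (i) gives $\alpha\rho(\alpha)\ge32\alpha\sqrt m>1$. Since $1/(32\sqrt m)\ge1/\rho(\alpha)$ and $R$ is non-increasing, the failure of (ii) gives
$$
2^{-12}T<m\,\alpha\,R\big(1/\rho(\alpha)\big)\le2^{-21}\alpha\,\rho(\alpha)^2\rho\big(1/\rho(\alpha)\big).
$$
Thus $\rho$ is admissible.

**Part (b).** The following bound holds for every rule that chooses $\theta_t$.

**Lemma 3.** For every interval $I$, expert $i$ and real $\eta\in(0,\frac1{8K}]$, Algorithm 1 satisfies
$$
\sum_{t\in I}r_{t,i}\le\frac{2L}\eta+\sum_{t\in I}\Big[\Big(2\eta-\frac{\theta_t}2\Big)r_{t,i}^2+2\theta_tv_t\Big].
$$

Let $I$ be $\beta$-curved, where $\beta\in[0,1]$. By (2) and Lemmas 1 and 3,
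$$
\mathrm{Reg}(I)\le\frac{2L}\eta+\sum_{t\in I}\Big[\Big(2\eta-\frac{\theta_t}2\Big)_+-\frac{\beta v_t}8\Big]+\sum_{t\in I}\Big(2\theta_t-\frac\beta8\Big)v_t. \tag{10}
$$

We first bound the last sum. Take any $\alpha$ that meets the conditions in (4). Admissibility implies $\alpha>0$. If $1/\rho(\alpha)\le\beta$, then $(1/\rho(\alpha)-\beta)v_t\le0$. Otherwise, (1) and monotonicity give
$$
\frac{v_t}{\rho(\alpha)}\le\frac1{\alpha\rho(\alpha)^2}\le\frac{\rho(1/\rho(\alpha))}T\le\frac{\rho(\beta)}T.
$$
Taking the supremum over these $\alpha$, we get
$$
(2\theta_t-\beta/8)\,v_t\le\rho(\beta)/(8T). \tag{11}
$$
This also holds when the set in (4) is empty.

Choosing $\eta=\min\{1/8,\sqrt{L/|I|}\}$ in (10) gives
$$\mathrm{Reg}(I)\le4\sqrt{L|I|}+16L+\frac{|I|\rho(\beta)}{8T}.$$
For $\beta=0$, this proves the last assertion of the theorem. If $\rho(\beta)\ge\sqrt T$, the right side is at most $21L\rho(\beta)$.

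If $\rho(\beta)<\sqrt T$, choose $\eta=1/(64\rho(\beta))$ instead. In a round with $\beta\rho(\beta)v_t\le1$, rule (4) ensures $\theta_t/2\ge2\eta$. In any other round, $\beta v_t/8\ge2\eta$. So the first sum in (10) is nonpositive, and (11) gives
$$\mathrm{Reg}(I)\le128L\rho(\beta)+\rho(\beta)/8\le129L\rho(\beta).\qquad∎$$

### 4.4 Proof of Lemma 3

For $\eta\in\mathcal S$, we have $|\eta z_{t,i}|\le(1+K)/(8K)\le1/4$, so all weights remain at least $1$. Also $\sum_ip_{t,i}z_{t,i}=0$, which by the choice of $p_t$ means
$$\sum_{i,\eta}\eta\,\pi_{t,i}^\eta z_{t,i}=0.$$
The total weight therefore grows by exactly $N|\mathcal S|$ per round and never exceeds $e^L$.

At the end of $I$, the weight of $(i,\eta)$ is at least $\prod_{t\in I}(1+\eta z_{t,i})$. We use $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$ (Cesa-Bianchi et al., 2007, Lemma 1) to obtain
$$
\sum_{t\in I}z_{t,i}\le\frac L\eta+\eta\sum_{t\in I}z_{t,i}^2.
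$$
Since $r_{t,i}^2,v_t\in[0,1]$, we have $(r_{t,i}^2-v_t)^2\le r_{t,i}^2+v_t$. Together with $\eta\theta_t\le1/8$, this gives
$$\eta z_{t,i}^2\le2\eta r_{t,i}^2+\frac{\theta_t}4(r_{t,i}^2+v_t).$$
Substituting the definition of $z_{t,i}$ and rearranging,
$$
\sum_{t\in I}r_{t,i}\le\frac L\eta+\sum_{t\in I}\Big[\Big(2\eta-\frac{3\theta_t}4\Big)r_{t,i}^2+\frac54\theta_tv_t\Big].
$$
For a real $\eta\in[\min\mathcal S,\frac1{8K}]$, apply this with the grid point in $(\eta/2,\eta]$. For $\eta<\min\mathcal S$, we have $2L/\eta\ge16KT$, so the right side of the lemma exceeds $T$ and the claim is trivial. ∎

### 4.5 Proof of Corollary 1

By (2) and Lemma 1, the assumed guarantee gives, for $\beta\in(0,1]$,
$$R(\beta)\le\sup_{V\ge0}\big(A\sqrt V+B-\beta V/4\big)=A^2/\beta+B.$$
Let $C=2^{11}$, $\rho=C(1+R)$ and $\alpha=A^2/B$. Then $\rho(\alpha)\le3CB$ and $\rho(1/\rho(\alpha))\le4C^2A^2B$. By Theorem 3(a), either $3CB\ge\sqrt T$ or $36C^4A^4B^2\ge T$. In both cases $A^2B=\Omega(\sqrt T)$.

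For the converse, take $K=1$ and $\theta_t=B^{-1}\mathbf 1\{v_t\le A^{-2}\}$. For $\eta\le1/(8B)$, every round satisfies $(2\eta-\theta_t/2)r_{t,i}^2\le2\eta A^2v_t$. Moreover,
$$
\sum_{t\in I}\theta_tv_t\le\frac{\min\{V_I,T/A^2\}}B\le\frac{\sqrt{TV_I}}{AB}\le A\sqrt{V_I}.
$$
Lemma 3 with $\eta=\min\{1/(8B),\sqrt{L/(A^2V_I)}\}$ gives the stated bound. ∎

### 4.6 Proof of Theorem 4

**Lemma 4.** Let $X_t\in[0,K]$ be an adapted sequence, and let $\bar X_t$ be the conditional mean of $X_t$ given the past. For a fixed interval $I$ and $x>0$, each of the inequalities
$$
\sum_IX_t\le2\sum_I\bar X_t+Kx,\qquad\sum_IX_t\ge\frac12\sum_I\bar X_t-Kx
$$
fails with probability at most $e^{-x}$.

We have $\theta_t\in[0,K]$. Given everything before the inspection coin of round $t$, the quantities $v_t$, $r_{t,i}$ and $\bar\theta_t$ are fixed, and $\theta_t$ has mean $\bar\theta_t$.

Apply the first inequality to $\theta_tv_t$ and the second to each $\theta_tr_{t,i}^2$, with $x=3L$. Over all intervals, the failure probability is at most $(N+1)T^2e^{-3L}\le1/T$. When none fails, Lemma 3 and $4\bar\theta_tv_t\le\Delta_t$ give
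$$
\sum_{t\in I}(r_{t,i}-\Delta_t)\le\frac{2L}\eta+\sum_{t\in I}\Big(2\eta-\frac{\bar\theta_t}4\Big)r_{t,i}^2+8KL
$$
for all $I$, $i$ and $\eta\le1/(8K)$.

The first claim follows with $\eta=\min\{1/(8K),\sqrt{L/|I|}\}$. On an $\alpha$-curved interval, Lemma 1 gives $\bar\theta_t\ge\min\{1/K,\alpha/16\}$. Taking $\eta$ to be one eighth of this minimum makes the sum on the right nonpositive. Then $2L/\eta\le16KL+256L/\alpha$, which proves the second claim. ∎

### 4.7 Proof of Theorem 5

The assumption on $\Gamma$ ensures $q\le1$. Let $\psi(h)=\int_0^h(u(s)-q/N)\,ds$ for $h\ge0$, and $\psi(h)=0$ for $h<0$. Define
$$
\Phi=\frac1\eta\ln\sum_i\cosh(\eta g_i),\qquad\Psi=\sum_i\psi(h_i).
$$

**Lemma 5.** In round $t$ of Algorithm 2, $\Phi$ increases by at most $\sum_ib_ir_{t,i}+\eta/2$, and $\Psi$ increases by at most $\sum_iy_ir_{t,i}+aq^2$.

The choice of $p_t$ gives $\sum_i(b_i+y_i)r_{t,i}=0$. Initially $\Phi+\Psi=(\ln N)/\eta$, and at all times $\Phi\ge\max_ig_i-(\ln2)/\eta$. Hence, at all times,
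$$
\max_ig_i+\Psi\le\frac{\ln(2N)}\eta+\frac{\eta T}2+aq^2T=\sqrt{2T\ln(2N)}+\Gamma\le2\Gamma. \tag{12}
$$
At the end of any interval $I$, the update rules give
$$g_i\ge\sum_{t\in I}r_{t,i},\qquad h_i\ge\sum_{t\in I}(r_{t,i}-av_t).$$
By (2) and Lemma 1, $R(0)\le2\Gamma$, and $\mathrm{Reg}(I)\le\max_ih_i$ whenever $I$ is $\alpha$-curved.

It remains to bound $h_i$. Solving (6) in its three regimes shows that $u$ rises:

- from $q/N$ to $q$ over a length $16\ln N/(aq)$;
- from $q$ to $1$ over a length at most $16/(aq)$;
- from $1$ to $2\Gamma+2$ over a length $(16/a)\ln(2\Gamma+2)$.

Beyond that point $\psi'\ge2\Gamma+1$, so $\psi>2\Gamma$ one unit later. By (12), $\psi(h_i)\le2\Gamma$, and therefore
$$
h_i\le\frac{16(1+\ln N)}{aq}+\frac{16}a\ln(2\Gamma+2)+1.
$$
Substituting $a=\alpha/4$ and $aq=\frac12\sqrt{\alpha\Gamma/T}$ proves the theorem. ∎

### 4.8 Proof of Lemma 5

We omit the index $t$.

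**The potential $\Phi$.** Since $\cosh$ is convex and minimized at $0$, and $|r_i|\le1$,
$$
\cosh\big(\eta(g_i+r_i)_+\big)\le\cosh(\eta g_i+\eta r_i)\le\cosh(\eta g_i)\cosh\eta+r_i\sinh(\eta g_i)\sinh\eta.
$$
Thus $\sum_i\cosh(\eta g_i)$ is multiplied by at most $\cosh\eta\cdot(1+\eta\sum_ib_ir_i)$. The first claim follows from $\ln\cosh\eta\le\eta^2/2$ and $\ln(1+x)\le x$.

**The potential $\Psi$.** By (6), $u'$ is increasing and $u(h+1)\le e^{1/64}u(h)$. Since $\mu(cx)\le c\mu(x)$ for $c\ge1$, it follows that $u'(h+1)\le2u'(h)$. The function $\psi'$ is continuous at $0$, so for $h\ge0$ it is $2u'(h)$-Lipschitz on $(-\infty,h+1]$.

Let $\delta_i=r_i-av\le1$ and $Y=\sum_iy_i$. Using $\psi(x_+)=\psi(x)$ and Taylor's inequality, the increase of $\Psi$ is at most
$$
\sum_iy_ir_i-aYv+\frac a{16}\sum_iu(h_i)\,\mu(u(h_i))\,\delta_i^2. \tag{13}
$$
It suffices to bound the last term by $aq^2+aYv$. We use two facts. First, $\delta_i^2\le2(r_i^2+v)\le4$. Second, $b_i\ge0$ and $\sum_ib_i\le1$ imply $y_i\le(1+Y)p_i$, so $\sum_iy_ir_i^2\le(1+Y)v$.

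Experts with $y_i\le q/N$ have $u(h_i)\le2q/N\le q$. Together they contribute at most $\frac a{16}\cdot2q\cdot q\cdot4=aq^2/2$.

The other experts have $u(h_i)\le2y_i\le2Y$. Together they contribute at most $\frac a8\,\mu(2Y)\sum_iy_i\delta_i^2$. If $2Y\le q$, this is at most $\frac a8\cdot q\cdot4Y\le aq^2/4$. If $2Y>q$, it is at most
$$
\frac a4\min\{1,2Y\}\,(1+2Y)\,v\le aYv.
$$
In both cases, the last term of (13) is at most $aq^2+aYv$. ∎

## 5 Conclusion and future work

Expert losses allow a meta-algorithm to adapt to the type of loss or to the interval, but doing both has a polynomial price. We determined that price, the full trade-off across moduli, and the amount of additional feedback that removes it. The lower bounds concern methods that average their experts' predictions under the feedback of Section 3.1. Within that framework, the gradient read by the meta-algorithm can be replaced by one function value, but the number of rounds with such feedback can be reduced by at most a polylogarithmic factor.

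Theorems 3 and 4 leave logarithmic gaps, which Theorem 5 closes only for one modulus and no inspections. Closing them in general is open. It would also be useful to identify properties of the experts, beyond their regret bounds, under which a loss-only meta-algorithm escapes Theorem 2.

## Appendix A. Additional proofs

The three lemmas proved here are standard.

### A.1 Proof of Lemma 1

Convexity gives $\Delta_t\ge0$. For the second claim, exp-concavity and the inequality $e^x\ge1+x+x^2/3$ for $x\ge-1$ give
$$
e^{\alpha\Delta_t}\ge\sum_ip_{t,i}e^{\alpha r_{t,i}}\ge1+\alpha^2v_t/3.
$$
Now use $\ln(1+x)\ge3x/4$ for $0\le x\le1/3$. ∎

### A.2 Proof of Lemma 2

Hölder's inequality gives $m=\mathbb ES^2\le(\mathbb E|S|)^{2/3}(\mathbb ES^4)^{1/3}$. Since $\mathbb ES^4\le3m^2$, we get $\mathbb E|S|\ge\sqrt{m/3}$. By symmetry, $\mathbb ES_+=\mathbb E(-S)_+=\frac12\mathbb E|S|\ge\sqrt m/4$. ∎

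### A.3 Proof of Lemma 4

For $z\in[0,1]$, we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Conditioning one round at a time shows that
$$
\mathbb E\exp\Big(\sum_I\frac{X_t-2\bar X_t}K\Big)\le1,\qquad\mathbb E\exp\Big(\sum_I\frac{\bar X_t/2-X_t}K\Big)\le1.
$$
Markov's inequality gives both claims. ∎
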